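\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A lower bound for the Newton method with arbitrary step lengths on self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the Newton method gains if all its step lengths are chosen jointly, with full knowledge of the function. For a suitable linear function plus the logarithmic barrier of a parabola or a disc, we give starting points with arbitrarily large optimality gap $\Delta$ from which every sequence of real step lengths needs at least $(\Delta-\log\Delta)/2-2$ iterations to reduce the gap to $1$. On the parabola the classical damped step attains this bound up to $O(\log\Delta)$. If a logarithmic measure of the starting point is $o(\Delta)$, as in these examples, the constant $1/2$ is exact for linear functions plus semidefinite or hyperbolic barriers, and an explicit step length attains it. Under the same condition the constant for all strongly self-concordant functions lies between $1/2$ and $1$.
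\end{abstract}

\section{Introduction}

The subject of this paper is the extent to which the choice of step lengths can speed up the Newton method over many iterations. We work with the functions which are minimized in barrier methods for conic programming. They belong to the following class of Nesterov and Nemirovskii \cite{NN}.

\begin{definition}
Let $D\subset\R^n$ be open and convex. A convex $C^3$ function $F:D\to\R$ is \emph{self-concordant} if $|F'''(x)[h,h,h]|\le 2(F''(x)[h,h])^{3/2}$ for all $x\in D$ and $h\in\R^n$. It is \emph{strongly self-concordant} if it also tends to $+\infty$ at the boundary of $D$.
\end{definition}

At a point with Newton decrement $\rho$, the step length $1/(1+\rho)$ lowers such a function by at least $\rho-\log(1+\rho)$, see \cite{NN,GG}. Ivanova and Hildebrand \cite{IH} proved that no step length guarantees more in one iteration. Summing this guarantee shows that an initial gap $\Delta$ is reduced to $1$ within $(1+o(1))\Delta/(1-\log2)\approx3.26\,\Delta$ iterations. The step length which is optimal for the next decrement was found in \cite{H}. Tight bounds on the decrement over several iterations were obtained for univariate functions in \cite{RBHG}.

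Optimality in one iteration says little about a whole run. For gradient descent, long steps which are individually harmful improve the order of convergence \cite{AP}. For the Newton method, the benefit of long steps found by exact line search was studied in \cite{SS}. On $x-\log x$ the step $1/(1+\rho)$ needs order $\Delta$ iterations from a small $x_0$, but one line search solves that problem. Moreover, a path-following scheme of Dvurechensky and Nesterov \cite[Theorem 6]{DN} needs only $O(\sqrt\Delta)$ iterations, up to a factor which is logarithmic in $\Delta$ and in the size of the initial level set. That scheme changes the direction of the step as well as its length.

We show that step lengths alone give no such improvement. On the single function
\[
F(y,z)=z-\log(z-y^2)
\]
there are starting points from which \emph{every} sequence of real step lengths needs at least $\Delta/2-O(\log\Delta)$ iterations, while the step $1/(1+\rho)$ needs at most $\Delta/2+O(\log\Delta)$. The lower bound also holds for linear objectives on the disc, in instances where path-following needs $O(\log\Delta)$ iterations.

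We then prove a matching upper bound. It involves the quantity $L=\log(1+\langle F'(x_0),x_0-x^*\rangle)$, where $x^*$ is the minimizer. If $L=o(\Delta)$, the step length $2/(\rho^2+16)$ needs at most $(1/2+o(1))\Delta$ iterations on every linear function plus a hyperbolic barrier, in every dimension. This includes the standard barriers of linear, second-order cone and semidefinite programming. For general strongly self-concordant functions with $L=o(\Delta)$ we obtain $(1+o(1))\Delta$, so there a factor of two remains undecided.

The closest precedents for the lower bound known to us are the examples of Vanderbei \cite{V} and Muramatsu \cite{M}, in which affine scaling converges to a non-optimal point of a curved boundary. Curvature of the boundary is the obstacle in our example too. Here, however, the direction contains a centering term and the damped method converges, so the task is to bound its speed for all step lengths. In the upper bound we use the symmetrized Bregman divergence as a potential, as Permenter \cite{P} did for a geodesic method. We trade its contraction against the decrease of $F$, as is done for the path parameter in \cite{DN}.

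Section \ref{sec:problem} states the problem. In Section \ref{sec:lower} we treat the step length as a control and prove the lower bound. In Section \ref{sec:upper} we prove the upper bounds and compare the two.

\section{Problem statement}
\label{sec:problem}

Let $\mathcal S$ be the class of strongly self-concordant functions, in any dimension, which have a positive definite Hessian and a minimizer $x^*$. We write $\|d\|_x=\sqrt{F''(x)[d,d]}$ and denote the dual norm by $\|\cdot\|_x^*$. The Newton method is the iteration
\begin{equation}
\label{step}
x_{k+1}=x_k+\gamma_kh_k,\qquad h_k=-(F''(x_k))^{-1}F'(x_k),
\end{equation}
and the decrement is $\rho_k=\|h_k\|_{x_k}$. A sequence of step lengths $\gamma_k\in\R$ is \emph{admissible} if all iterates lie in $D$. The step lengths may be negative or larger than $1$, and the function value may increase. When discussing one iteration we drop the index and mark the new quantities by a plus sign.

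Put
\[
G(x)=F(x)-F(x^*),\qquad J(x)=\langle F'(x),x-x^*\rangle .
\]
Convexity gives $J\ge G$. We describe the starting point by
\[
\Delta=G(x_0),\qquad L=\log(1+J(x_0))\le\log\left(1+\rho_0\|x_0-x^*\|_{x_0}\right).
\]
Our criterion is
\[
N=\inf\{k: G(x_k)\le1\}.
\]
From a point with $G\le1$ the damped method enters its region of quadratic convergence in a bounded number of iterations, so $N$ measures the global phase.

Let $\mathcal H\subset\mathcal S$ consist of the functions of the form
\begin{equation}
\label{hyp}
F(x)=\langle c,x\rangle-\log P(A(x)),\qquad D=\{x:A(x)\in C\},
\end{equation}
where $A$ is an affine map and $P$ is a hyperbolic polynomial which is positive on its open hyperbolicity cone $C$, see \cite{Gu}. The main case is $P=\det$ on the cone of positive definite matrices. For $\mathcal F=\mathcal H$ and $\mathcal F=\mathcal S$ we consider the problem
\begin{equation}
\label{problem}
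\mathcal N_{\mathcal F}(\bar\Delta,\bar L)=
\sup_{\substack{F\in\mathcal F,\ x_0\in D\\ \Delta\le\bar\Delta,\ L\le\bar L}}\ \ \min_{(\gamma_k)\ \text{admissible}}N .
\end{equation}
In \cite{IH} the step length is fixed before the function. In \eqref{problem} it is chosen afterwards, so a lower bound applies to every rule and every line search.

We use the following standard facts about $F\in\mathcal S$ \cite[Chapter 5]{Nes}. If $\tau=\|d\|_x<1$, then $x+d\in D$ and
\begin{gather}
F(x+d)\le F(x)+\langle F'(x),d\rangle-\tau-\log(1-\tau),\label{value}\\
\|F'(x+d)-F'(x)-F''(x)d\|_x^*\le\frac{\tau^2}{1-\tau}.\label{gradient}
\end{gather}
Furthermore,
\begin{gather}
J(x)\ge\frac{\|x-x^*\|_x^2}{1+\|x-x^*\|_x}\ge\|x-x^*\|_x-1,\label{distance}\\
G(x)\le-\rho-\log(1-\rho)\quad\text{if }\rho<1.\label{gap}
\end{gather}
In particular, \eqref{value} shows that a step with $0\le\tau=\gamma\rho\le1/4$ is admissible and satisfies
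\begin{equation}
\label{decrease}
F(x)-F(x_+)\ge\gamma\rho^2-\tau^2 .
\end{equation}

\section{Lower bound using a controlled system}
\label{sec:lower}

We first reduce the iteration on a family of planar functions to a simple controlled system. We then find a quantity which no control can lower by more than $2$ in one step. Finally, we compare the resulting bound with the step length of \cite{IH}.

\subsection{Control problem statement}

For $\kappa\ge0$ and $x=(y,z)\in\R^2$ let
\[
s=z-y^2-\kappa z^2=\det\begin{pmatrix}z&y\\ y&1-\kappa z\end{pmatrix},\qquad
F_\kappa=z-\log s,\qquad D=\{s>0\}.
\]
For $\kappa=0$ the domain is bounded by a parabola. In this case $F_0=y^2+s-\log s$, and the minimum $1$ is attained at $(0,1)$. For $\kappa>0$ the affine coordinates $\xi=(2\sqrt\kappa\,y,\ 2\kappa z-1)$ turn $D$ into the unit disc, and
\begin{equation}
\label{disc}
F_\kappa=\frac{\xi_2}{2\kappa}-\log(1-\xi_1^2-\xi_2^2)+\text{const}.
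\end{equation}
In both cases $F_\kappa\in\mathcal H$.

On $D$ we have $0<z-y^2\le z$, and hence $s(0,z-y^2)\ge s(y,z)$. It follows that $F_\kappa(y,z)\ge y^2+F_\kappa(0,z-y^2)$, so
\begin{equation}
\label{gapy}
G(x)\ge y^2 .
\end{equation}

Introduce the function
\[
u=1-2\kappa z-s=1-(1+2\kappa)z+y^2+\kappa z^2 .
\]
Then $u<1$ on $D$, and $F_\kappa'=v/s$ with $v=(2y,-u)$. Denote derivatives in the Newton direction by $v'h$, $s'h$ and $u'h$. The equation $F_\kappa''h=-F_\kappa'$ becomes
\begin{equation}
\label{mu}
v'h=\mu v,\qquad \mu=\frac{s'h}{s}-1 .
\end{equation}
Since $y$ is linear and $u$ is quadratic, a step of any length $\gamma$ gives
\[
y_+=(1+\gamma\mu)y,\qquad u_+=(1+\gamma\mu)u+(y_+-y)^2+\kappa(z_+-z)^2 .
\]
We take $\delta=y-y_+$ as the control. Every admissible step from a point with $y\ne0$ then obeys
\begin{equation}
\label{system}
y_+=y-\delta,\qquad \frac{y_+}{y}\,u+\delta^2\le u_+<1 .
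\end{equation}
By \eqref{gapy}, it suffices to bound the time in which this system can be steered to $y\le1$.

\subsection{Bound for arbitrary step lengths}

Suppose that $y\ge2$ and $u\ge0$. If $\delta\ge1$, then \eqref{system} gives
\[
u_+\ge u+\delta\left(\delta-\frac uy\right)\ge u+1-\frac uy\ge1,
\]
which is impossible. Therefore
\begin{equation}
\label{invariant}
y_+>y-1\ge y/2,\qquad u_+\ge0 .
\end{equation}
Put $B=y_++u/y>0$. Multiplying \eqref{system} by $y_+$ and completing the square, we get
\[
y_+u_+\ge\frac{u(y-\delta)^2}{y}+y_+\delta^2=yu-2u\delta+B\delta^2\ge yu-\frac{u^2}{B}.
\]
We also have $y_+u_+\le y_+$ and $u^2/B\le u/y_+\le2u/y$, so that $2y_+u_++u^2/B\le2B$. Squaring the inequality $0\le yu\le y_+u_++u^2/B$ now yields
\begin{equation}
\label{key}
(yu)^2\le(y_+u_+)^2+\frac{u^2}{B}\left(2y_+u_++\frac{u^2}{B}\right)\le(y_+u_+)^2+2 .
\end{equation}

Let $y_0\ge2$ and $u_0\ge0$, and consider an admissible sequence with $N<\infty$. Let $K$ be the first index with $y_K<2$. By induction, \eqref{invariant} and \eqref{key} hold in the first $K$ steps. Thus $y_k>1$ for all $k\le K$, which gives $N\ge K+1$. Moreover, $(y_0u_0)^2\le4+2K$. Hence
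\begin{equation}
\label{general}
N\ge\tfrac12(y_0u_0)^2-1 .
\end{equation}

Now choose
\begin{equation}
\label{start}
R\ge2,\qquad 0\le\kappa\le R^{-8},\qquad x_0=(R,\ R^2+R^{-2}).
\end{equation}
Then $\kappa z_0^2\le R^{-2}/2$, and consequently
\[
\tfrac12R^{-2}\le s_0\le R^{-2},\qquad u_0=1-R^{-2}+\kappa z_0(z_0-2)\ge1-R^{-2}.
\]
So \eqref{general} gives $N\ge R^2/2-2$. From \eqref{gapy} and $F_\kappa\ge F_0\ge1$ we obtain
\[
R^2\le\Delta\le R^2+R^{-2}+\log(2R^2)-1\le R^2+\log R^2 .
\]
In particular $R^2\ge\Delta-\log\Delta$. We have proved the main result.

\begin{theorem}
\label{thm:lower}
For the function $F_\kappa$ and the starting point \eqref{start} we have $\Delta\ge R^2$, and every admissible sequence of step lengths satisfies
\[
N\ge\frac{\Delta-\log\Delta}{2}-2 .
\]
\end{theorem}

For $R=2^j$ and $\kappa=R^{-8}$, the problem \eqref{disc} on the disc and its starting point are described by $O(j)$ bits, and $N\ge4^j/2-2$. The two-phase path-following method \cite[Section 5.3]{Nes} solves the same problem in $O(j)$ iterations, because the barrier has parameter $1$, the weight of the objective is $R^8/2$, and $1-\xi_1^2-\xi_2^2\ge2R^{-10}$ at the start. Thus the Newton method is exponentially slower than path-following here, however its step lengths are chosen.

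A linear lower bound does not require a small initial slack. Let $\kappa=0$, $R\ge4$ and $x_0=(R,R^2+1)$. Then $s_0=1$, $u_0=0$ and $\Delta=R^2$. This point minimizes $F_0-2Ry$, so it is the natural warm start after a change of the linear objective. Assume $N<\infty$, and let $K$ be the first index with $y_K\le R/4+1$. By \eqref{invariant} we have $y_K>R/4\ge1$, and so $N>K$. Dividing \eqref{system} by $y_+$ and summing gives $\sum_{k<K}\delta_k^2/y_{k+1}\le1/y_K$. Concavity of the square root and the Cauchy--Schwarz inequality imply
\[
\sqrt R-\sqrt{y_K}\le\sum_{k<K}\frac{\delta_k}{2\sqrt{y_{k+1}}}\le\frac12\sqrt{\frac K{y_K}} .
\]
Since $0\le\sqrt{y_K}-\sqrt R/2\le1/\sqrt R$, this gives
\[
\frac{\sqrt K}2\ge\frac R4-\Big(\sqrt{y_K}-\frac{\sqrt R}2\Big)^2\ge\frac R4-\frac1R .
\]
Hence every admissible sequence needs $N\ge\Delta/4-2$ iterations from this warm start.

\subsection{The step length $1/(1+\rho)$}

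Let $\kappa=0$, so that $u=1-s$. Then \eqref{mu} gives $s'h=-\mu u$, whence $\mu=-s$ and $s'h=su$. Put $r=sy^2$ and $\varphi=\gamma r$. We obtain $\rho^2=-\langle F_0',h\rangle=u^2+2r$ and
\begin{gather*}
y_+^2=y^2-2\varphi+\frac{\varphi^2}{y^2},\qquad s_+=s\,\big(1+\gamma(u-\varphi)\big),\\
r_+=\Big(1-\frac{\varphi}{y^2}\Big)^2\big(r+\varphi(u-\varphi)\big).
\end{gather*}

Take $\gamma=1/(1+\rho)$, and suppose that $y^2\ge200$ and $1\le r\le4$. Then $u\ge0.98$, $\rho\le3$ and $\gamma\ge1/4$. Consequently
\[
\frac r4\le\varphi=\frac{\rho^2-u^2}{2(1+\rho)}\le\frac{\rho-u}2\le1+\frac s2\le1.01 .
\]
In particular, $1/4\le y^2-y_+^2\le3$, and the first factor in $r_+$ lies in $[0.98,1]$.

We check that $1\le r_+\le4$. If $\varphi\ge1$, then $r_+\le r\le4$. If $\varphi<1$, then $\varphi(u-\varphi)\le1-\varphi\le1-r/4$, and again $r_+\le4$. If $r\ge2$, then $r_+\ge0.98\,(2-1.01\cdot0.03)>1$. If $r<2$, then $\rho\le\sqrt5$ and $1/4\le\varphi\le0.63$, so $r_+\ge0.98\,(1+0.35/4)>1$.

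Next we claim that
\[
\log\frac{s_+}s\ge\frac{u-\varphi}8-3s .
\]
For $\varphi\le u$ this follows from $\gamma\ge1/4$ and $\log(1+t)\ge t/2$ on $[0,1]$. For $\varphi>u$ it follows from $\varphi-u\le3s/2$ and $\log(1-t)\ge-2t$ on $[0,1/2]$. The claim can be written as $\varphi\ge1-25s-8\log(s_+/s)$. Since $s\le4/y^2$ and $\varphi^2\le2$, we get
\begin{equation}
\label{damped}
y^2-y_+^2\ge2-\frac{202}{y^2}-16\log\frac{s_+}s .
\end{equation}

Start from \eqref{start} with $R^2\ge200$, so that $r_0=1$. Let $K$ be the first index with $y_K^2<200$. The estimates above hold for all $k<K$. They give $K\le4R^2$ and $y_k^2\ge200+(K-1-k)/4$, so $\sum_{k<K}y_k^{-2}=O(\log R)$. They also give $1/200\le s_K\le1$. Summing \eqref{damped}, we find
\[
2K\le R^2+O(\log R),\qquad G(x_K)\le200+\log200 .
\]
As long as $G>1$ we have $\rho>1/2$ by \eqref{gap}, and each further step lowers $F_0$ by at least $1/2-\log(3/2)>0$. So $N\le K+O(1)$. The same argument gives $N=O(1)$ if $R^2<200$. Together with Theorem \ref{thm:lower} this proves the following.

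\begin{theorem}
\label{thm:damped}
For the function $F_0$ and the starting point \eqref{start}, the step lengths $\gamma_k=1/(1+\rho_k)$ give $N=\Delta/2+O(\log\Delta)$. No admissible sequence saves more than $O(\log\Delta)$ of these iterations.
\end{theorem}

\section{Upper bound using a potential function}
\label{sec:upper}

We now choose steps which are short enough for $J$ to contract in every iteration. The contraction is strong when the decrement is small. Hence the decrement is large in most iterations if $L=o(\Delta)$, and in those iterations the decrease of $F$ is close to $\gamma\rho^2$.

\subsection{Hyperbolic barriers}

Let $F\in\mathcal H$ and $x\ne x^*$, and let $h$ be the Newton direction at $x$. There are real symmetric matrices $H$ and $Y\succ0$ and an affine function $\ell$ such that
\begin{equation}
\label{plane}
F(x+t_1h+t_2(x^*-x))=\ell(t_1,t_2)-\log\det\big(I+t_1H+t_2(Y-I)\big),
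\end{equation}
where the point on the left lies in $D$ exactly when the matrix on the right is positive definite. For $P=\det$ this follows by scaling with $A(x)^{-1/2}$ on both sides.

For general $P$ we use the theorem of Helton and Vinnikov \cite{HV}. It states that a real polynomial $q(t_1,t_2)$ with $q(0)=1$, all of whose restrictions to real lines through the origin have only real zeros, equals $\det(I+t_1M_1+t_2M_2)$ for some real symmetric $M_1,M_2$. It applies to
\[
q(t_1,t_2)=P\big(A(x+t_1h+t_2(x^*-x))\big)/P(A(x)),
\]
because $P$ is hyperbolic with respect to every point of $C$ \cite{Ga}. The two domains in \eqref{plane} coincide, since each is the connected component of the origin in $\{q\ne0\}$.

We may assume that $H$ is diagonal, with entries $\lambda_i$. Put $w_i=Y_{ii}>0$. Let $d=t_1h+t_2(x^*-x)$ and $V=t_1H+t_2(Y-I)$. The Newton equation gives
\[
\langle F'(x),d\rangle=-F''(x)[h,d]=-\tr(HV).
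\]
Taking $d=h$ and $d=x-x^*$, we obtain
\begin{equation}
\label{first}
\rho^2=\sum_i\lambda_i^2,\qquad J=\sum_i\lambda_i(w_i-1).
\end{equation}
Since $F'(x^*)=0$ and $(Y^{-1})_{ii}\ge1/w_i$, we also have
\begin{equation}
\label{second}
J=\langle F'(x)-F'(x^*),x-x^*\rangle=\tr(Y+Y^{-1}-2I)\ge\sum_i\frac{(w_i-1)^2}{w_i}.
\end{equation}

Choose
\[
\gamma=\frac2{\rho^2+16}\le\frac18,\qquad \tau=\gamma\rho\le\frac14 .
\]
Then $(I+\gamma H)^{-1}=I-\gamma H+E$, where $E$ is diagonal with entries $e_i=\gamma^2\lambda_i^2/(1+\gamma\lambda_i)\ge0$. Hence $\langle F'(x_+),d\rangle=-\tr\big(((1-\gamma)H+E)V\big)$. The vector $d=x_+-x^*$ corresponds to $V=I+\gamma H-Y$, and $\tr(E(I+\gamma H))=\gamma^2\rho^2$. This gives the identity
\begin{equation}
\label{identity}
J_+=(1-\gamma)J-\gamma\rho^2+\sum_ie_iw_i .
\end{equation}

We bound the last sum by applying multipliers $\alpha$ and $\beta$ to \eqref{first} and \eqref{second}. Let $[-b,a]$ be the smallest interval which contains $0$ and all $\lambda_i$. Then $a^2+b^2\le\rho^2$, so $|a-b|\le\rho$ and $ab\le\rho^2/2$. The latter inequality is the source of the constant $1/2$. Put
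\[
\sigma=\gamma(a-b)-\frac{\tau^2}2,\qquad \eta=\frac1{1+\sigma},\qquad
\alpha=\gamma\eta\sigma=\gamma(1-\eta),\qquad \beta=\frac{\eta\tau^2}2 .
\]
We have $-\frac98\tau\le\sigma\le\tau$, and therefore $\frac45\le\eta\le\frac{32}{23}$ and $\beta>0$. For $\lambda\in[-b,a]$,
\begin{align*}
(\beta+\alpha\lambda)(1+\gamma\lambda)-\gamma^2\lambda^2
&=\gamma^2\eta\Big(\frac{\rho^2}2+(a-b)\lambda-\lambda^2\Big)\\
&\ge\gamma^2\eta\,(a-\lambda)(\lambda+b)\ge0 .
\end{align*}
Thus $\zeta_i:=\alpha\lambda_i-e_i\ge-\beta$, and so
\[
\zeta_i^2=\alpha^2\lambda_i^2-2e_i\zeta_i-e_i^2\le\alpha^2\lambda_i^2+2\beta e_i .
\]
The inequality between the arithmetic and geometric means now gives
\begin{align*}
e_iw_i-\alpha\lambda_i(w_i-1)-\beta\frac{(w_i-1)^2}{w_i}
&=e_i+\zeta_i+2\beta-(\beta+\zeta_i)w_i-\frac\beta{w_i}\\
&\le e_i+\big(\sqrt{\beta+\zeta_i}-\sqrt\beta\big)^2\\
&\le e_i+\frac{\zeta_i^2}\beta\le3e_i+\frac{\alpha^2\lambda_i^2}\beta .
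\end{align*}
We sum over $i$ and use
\[
3\sum_ie_i\le\frac{3\tau^2}{1-\tau}\le4\tau^2,\qquad
\frac{\alpha^2\rho^2}\beta=2\eta\sigma^2\le\frac{81}{23}\tau^2\le4\tau^2 .
\]
By \eqref{first} and \eqref{second}, the result is $\sum_ie_iw_i\le(\alpha+\beta)J+8\tau^2$. Here $8\tau^2\le\gamma\rho^2$, and
\[
\alpha+\beta=\gamma-\gamma\eta\Big(1-\frac{\gamma\rho^2}2\Big)=\gamma-8\eta\gamma^2\le\gamma-6\gamma^2 .
\]
We substitute this into \eqref{identity}. We also apply \eqref{decrease}, with $\gamma\rho^2=2-16\gamma$ and $\tau^2\le2\gamma$. Together these give
\begin{equation}
\label{pair}
J_+\le(1-6\gamma^2)J,\qquad F(x)-F(x_+)\ge2-18\gamma .
\end{equation}

Let $k<N$. Then $J(x_k)\ge G(x_k)>1$, so the first inequality in \eqref{pair} gives $6\sum_{j<k}\gamma_j^2\le L$. By the second one and the Cauchy--Schwarz inequality,
\[
2k\le\Delta+18\sum_{j<k}\gamma_j\le\Delta+\sqrt{54kL}.
\]
This implies $\sqrt k\le\sqrt{\Delta/2}+\sqrt{54L}/2$. Inserting the last bound on the right-hand side, we arrive at the following result.

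\begin{theorem}
\label{thm:hyp}
For every $F\in\mathcal H$ and $x_0\in D$, the step lengths $\gamma_k=2/(\rho_k^2+16)$ are admissible and give
\[
N\le\frac\Delta2+3\sqrt{\Delta L}+14L+1 .
\]
\end{theorem}

\subsection{General self-concordant functions}

For $F\in\mathcal S$ the representation \eqref{plane} is not available, and we take
\[
\gamma=\frac1{\rho^2+\rho+3}\le\frac13,\qquad \tau=\gamma\rho\le\frac14,\qquad
\frac{\tau^2}{1-\tau}=\frac{\gamma\rho^2}{\rho^2+3}.
\]
By \eqref{gradient}, the last quantity bounds $\|F'(x_+)-(1-\gamma)F'(x)\|_x^*$. By \eqref{distance}, $\|x_+-x^*\|_x\le J+1+\tau$. Therefore
\begin{align*}
J_+&\le(1-\gamma)(J-\gamma\rho^2)+\frac{\gamma\rho^2}{\rho^2+3}(J+1+\tau)\\
&\le\Big(1-\frac{3\gamma}{\rho^2+3}\Big)J-\Big(\frac23-\frac5{12}\Big)\gamma\rho^2\le(1-3\gamma^2)J .
\end{align*}
Since $\gamma\rho^2=1-\tau-3\gamma$ and $\tau^2\le\gamma$, inequality \eqref{decrease} gives
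\[
F(x)-F(x_+)\ge1-\sqrt\gamma-4\gamma\ge1-4\sqrt\gamma .
\]
For $k<N$ we get $3\sum_{j<k}\gamma_j^2\le L$ as before, and H\"older's inequality yields $k\le\Delta+4k^{3/4}L^{1/4}$. In particular $k\le\max(2\Delta,8^4L)$. Inserting this on the right-hand side proves the following.

\begin{theorem}
\label{thm:sc}
For every $F\in\mathcal S$ and $x_0\in D$, the step lengths $\gamma_k=1/(\rho_k^2+\rho_k+3)$ are admissible and give
\[
N\le\Delta+O\big(\Delta^{3/4}L^{1/4}+L+1\big),
\]
with an absolute constant in the last term.
\end{theorem}

\subsection{Comparison of the bounds}

For $F_0$ we have $J=y^2/s+y^2+(1-s)^2/s$. At the starting point \eqref{start} this gives $1+J\le(1+R^2)^2$, so $L\le2\log(1+\Delta)$. As $R$ varies, $\Delta$ takes all sufficiently large values. Theorems \ref{thm:lower}, \ref{thm:hyp} and \ref{thm:sc} therefore give the following answer to problem \eqref{problem}.

\begin{theorem}
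Let $\bar\Delta\to\infty$, and suppose that $\bar L\ge2\log(1+\bar\Delta)$ and $\bar L=o(\bar\Delta)$. Then
\[
\Big(\frac12+o(1)\Big)\bar\Delta=\mathcal N_{\mathcal H}(\bar\Delta,\bar L)\le\mathcal N_{\mathcal S}(\bar\Delta,\bar L)\le(1+o(1))\bar\Delta .
\]
\end{theorem}

So on $\mathcal H$, in this range of $L$, a step length which depends only on the decrement has asymptotically the same worst case as step lengths chosen with full knowledge of the function.

For rules which depend only on the decrement, some restriction on $L$ is necessary. On $F(x)=x-\log x$ we have $\rho=|1-x|$, and admissibility at $x=1+\rho$ forces $\gamma\rho<1$. A step from $x<1$ then at most doubles $x$. Hence $N\ge\Delta/\log2-O(1)$ as $x_0\to0$, and here $L=\Delta+O(1)$.

We have not determined the constant for $\mathcal S$. We also do not know whether the step length $1/(1+\rho)$, which is optimal for one iteration \cite{IH} and asymptotically optimal for the whole run in Theorem \ref{thm:damped}, attains the constant $1/2$ on all of $\mathcal H$ when $L=o(\Delta)$.

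\end{document}
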